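# Boltzmann Generators and Parallel Tempering Are Polynomially Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann generators are often trained with the help of parallel tempering (PT), in the hope that a learned transport map will absorb the remaining importance weights. Guarantees for such training say what follows from a small loss, but not when a network of reasonable size can attain one. We answer this question. In every dimension $d\ge2$, a Boltzmann distribution is approximated by deterministic ReLU flows of polynomial size if and only if it is the cold end of a ladder of efficiently computable energies that PT replicas cross in polynomial time. Stochastic GFlowNets, and reference distributions with polynomial coverage, reach exactly the same targets. We also determine the cost of absorbing weights. A reference with Rényi divergence $D_2$ yields a flow that uses $N$ weight evaluations and has trajectory balance loss at most $e^{D_2}/N$. For black-box energies this is optimal up to a constant, even after unlimited training.

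## 1 Introduction

Equilibrium properties of molecules and materials are averages under a Boltzmann distribution

$$\pi(x)=\frac{1}{Z_\beta}e^{-\beta E(x)}.$$

When $E$ has many basins, the classical tool is parallel tempering [2], which exchanges replicas along a ladder of intermediate distributions. Boltzmann generators [3] instead push a simple prior through an invertible network. They return independent samples together with their densities.

Tian et al. [1] combine the two. They fit a reference distribution to PT output and then train a deterministic flow with a Reference-Weighted Trajectory Balance (RWTB) loss, derived from the GFlowNet objective [4]. They show that a small loss implies accurate sampling, that $e^{D_2}$ controls the cost of estimating the loss, and that rapidly mixing PT visits every mode. It remains open whether any network of polynomial size *has* a small loss, even when PT mixes rapidly and the reference is good. They also ask whether there is an optimal form of reference.

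Neither method obviously simulates the other. A Markov chain consumes fresh noise and forgets its past, and an invertible map of $\mathbb R^d$ can do neither. A flow may pass through nearly disjoint distributions, whereas tempering needs overlap at every step.

In this paper we show that the two methods nevertheless have the same power. Our contributions are the following.

1. We prove that flows, GFlowNets, references with polynomial coverage, and PT on a freely chosen ladder are equivalent up to polynomial factors (Theorem 3.1). The flow needs no auxiliary dimension, and PT needs only single-digit Metropolis moves.
2. We prove that turning importance weights into transport with $N$ energy evaluations leaves a worst-case loss of order $e^{D_2}/N$ (Theorems 3.3 and 3.4). Flows therefore cannot match the exponential convergence of rejection sampling, even on nearly Gaussian black-box targets.

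## 2 Related Work

Universality of normalizing flows is known in several forms [5, 6], and Rehman and Friesecke [7] study the approximation of transport maps to Boltzmann distributions. Lee et al. [8] simulate Langevin dynamics to approximate padded strongly log-concave targets by well-conditioned flows, without stating a size bound. We characterize the targets, multimodal or not, for which polynomial size is possible.

Stochastic normalizing flows [9] insert random steps into a flow, and PT has been distilled into flows in practice [1, 10]. Murray and Elliott [11] and Neal [12] write MCMC updates as invertible maps. The closest work is that of Xu and Campbell [13], who obtain asymptotically exact *mixtures* of such maps on an *augmented* space. We obtain one map on the original space, a polynomial bound, and a converse.

Our flow is a geometric form of bits-back coding [14], which Ruan et al. [15] combined with importance sampling. Computing on the digits of a point goes back to Moore [16], and [6] uses low-order digits to avoid padding. The Gaussian identity in Appendix A.4 is from local bits-back coding [17]. We also use extended-space importance sampling [18] and defensive mixtures [19].

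On the tempering side, we use regeneration at the hot level [20] and a comparison with simulated tempering in the spirit of Zheng [21]. Round trips are a standard measure of PT efficiency [22]. Our ladder recalls the prefix-tree walk of Sinclair and Jerrum [23]. The lower bound combines the Chapman–Robbins argument [24] with a moment method related to [25].

## 3 Methodology

We fix the setting in Section 3.1 and define references and ladders in Section 3.2. Section 3.3 states the results, and Section 3.4 reduces the positive ones to five constructions.

### 3.1 Problem Setting

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let the prior $\pi_0$ be uniform. List the binary digits of a point by taking the first digit of every coordinate, then the second, and so on. A string of $n$ digits names a cell of volume $2^{-n}$.

**Targets.** A *target of size $s$* has a Boltzmann weight $\gamma=e^{-\beta E}\in\{1,\dots,2^s\}$ that is computed from the first $m$ digits by a Boolean circuit with at most $s$ gates, where $d,m\le s$. This is the finite-precision form of a bounded, efficiently computable energy. We write $\pi(x)\in[2^{-s},2^s]$ for the density and $\pi[c]$ for the mass of the cell $c\in\{0,1\}^m$. Circuits may store constants such as $Z_\beta$.

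**Flows.** A *layer* is a map $x\mapsto x+v(x)$, where $v$ is a ReLU network that vanishes outside $\mathcal X$ and is $\frac12$-Lipschitz in $\ell_\infty$. It is a bi-Lipschitz bijection of $\mathcal X$, as in [26]. A *flow* $G$ is a composition of $S$ layers. This is the Euler sampler of [1, Algorithm 2] with velocity $Sv_k$ at step $k$. Its *size* is the total number of network weights, each in $[-1,1]$, so solver steps are counted.

Let $q$ be the exact density of $G_\#\pi_0$. By [1, Theorem A.1], the RWTB loss at $Z=Z_\beta$ is

$$\mathcal L_{\rm RWTB}=\mathbb E_\pi\big[\log^2(q/\pi)\big].$$

Since $1-t\le|\log t|$,

$$\mathrm{TV}(q,\pi)=\mathbb E_\pi(1-q/\pi)_+\le\sqrt{\mathcal L_{\rm RWTB}}.\tag{1}$$

### 3.2 Lifted References and Tempering Ladders

A *policy* draws a bit string from left to right. A circuit outputs each conditional probability as a fraction, possibly $0$ or $1$. The size of each object below is the total size of its circuits, inputs and outputs included.

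**Lifted references.** A *lifted reference* consists of:

- a forward policy $P_F$ on strings $y\in\{0,1\}^n$;
- a bijection $R:y\mapsto(c,u)\in\{0,1\}^m\times\{0,1\}^{n-m}$, with circuits for $R$ and $R^{-1}$;
- a backward policy $P_B(u\mid c)$.

Its lifted target, weight, Rényi divergence and trajectory balance loss are

$$Q(y)=\pi[c]P_B(u\mid c),\qquad w=\frac{Q}{P_F},\qquad e^{D_2}=\mathbb E_Q[w],\qquad \mathcal L_{\rm TB}=\mathbb E_Q[\log^2w].$$

We set $w=0$ where $Q=0$ and allow $w=\infty$. For an ordinary proposal, $u$ is empty. For a finite-precision stochastic GFlowNet, $y$ is the trajectory and $R$ reverses the order of its states.

**Ladders.** A *ladder* consists of positive distributions $\rho_0=\pi_0,\rho_1,\dots,\rho_L=\pi$ on the cells with $n\ge m$ digits, with circuits that output their probabilities as fractions. It also has a proposal policy $k_\ell(y'\mid y)$ at each level. Temperature ladders are one example, but any intermediate energies are allowed.

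PT keeps one replica at each level. A step is either a Metropolis–Hastings update at one level or a Metropolis swap of two adjacent levels, chosen by a schedule independent of the state. *Plain PT* is the following special case. With probability $\frac12$ it does nothing. With probability $\frac14$ it proposes to flip a random digit of a random replica, and with probability $\frac14$ it proposes a random adjacent swap.

Start PT in equilibrium and follow the replica that begins at level $L$. The *transit time* $T(\varepsilon)$ is the least number of steps within which it visits level $0$ with probability at least $1-\varepsilon$.

### 3.3 Theoretical Analysis

In the main theorem, "polynomial" means bounded by a fixed polynomial in $s$ and $1/\varepsilon$.

**Theorem 3.1 (Equivalence).** *For any family of targets, the following statements are equivalent. Each is asserted for all targets in the family and all $\varepsilon\in(0,1)$.*

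1. *A flow of polynomial size has $\mathcal L_{\rm RWTB}\le\varepsilon$.*
2. *A flow of polynomial size has $\mathrm{TV}(q,\pi)\le\varepsilon$.*
3. *A lifted reference of polynomial size has $\mathcal L_{\rm TB}\le\varepsilon$.*
4. *A lifted reference of polynomial size has $Q(w>W)\le\varepsilon$ for a polynomial $W$.*
5. *PT on some ladder of polynomial size has polynomial transit time $T(\varepsilon)$.*
6. *Statement 5 holds with plain PT.*

Noise, auxiliary variables and learned backward policies thus add at most polynomial power to a deterministic flow. The proof also addresses the question of the optimal reference. Whenever any efficient reference has polynomial coverage, so does one made of excursions of a tempering chain.

The next result treats the hypothesis of [1, Assumption A.9], for Metropolized local moves and a ladder that reaches the uniform prior. There it yields mode coverage. Here it yields a generator.

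**Corollary 3.2.** *Suppose that adjacent levels satisfy $\sum_y\min(\rho_{\ell-1},\rho_\ell)(y)\ge\omega$, and that after $\tau$ steps PT is within total variation $1/16$ of equilibrium from every start. Then some flow has $\mathcal L_{\rm RWTB}\le\varepsilon$ and size polynomial in $s,\tau,1/\omega,1/\varepsilon$ and the size of the ladder.*

We next quantify the cost of correcting weights.

**Theorem 3.3 (Weights become transport).** *For every lifted reference and every $N\ge1$, some flow has*

$$\mathcal L_{\rm RWTB}\le e^{D_2}/N$$

*and size polynomial in $s$, $N$ and the size of the reference. If the reference does not consult $E$, then computing $G(x)$ or $q(x)$ requires the energy at only $N$ points.*

For the lower bound, the energy is a black box. A *density model with $N$ calls and $B$ bits* is an algorithm that, given $\theta\in\{0,1\}^B$ and $x$, computes $q_\theta^E(x)$ from at most $N$ evaluations of $(E,\nabla E)$. We require $q_\theta^E$ to be a probability density for every $\theta$ and $E$. This holds for flows that are invertible by construction, including those of Theorem 3.3. The parameters may depend on all of $E$, so training is unrestricted.

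**Theorem 3.4 (Optimality).** *There is an absolute constant $c_0>0$ with the following property. Let $d$ be large, let $2\le W\le N\le2^{d/10}$ and $B\le2^{d/10}$ be integers, and fix a density model with $N$ calls and $B$ bits.*

*(a) On $\mathcal X$, some weight $\gamma$ with values in $\{1,W+1\}$ has $\mathcal L_{\rm RWTB}\ge c_0W/N$ for every $\theta$.*

*(b) On $\mathbb R^d$, with $\beta=1$, some smooth energy with $\frac12I\preceq\nabla^2E\preceq\frac32I$ and $1\le e^{|x|^2/2-E(x)}\le2$ has $\mathrm{TV}(q^E_\theta,\pi)\ge c_0/(d^6N)$ for every $\theta$.*

In (a) the uniform reference has $e^{D_2}\le W+1$, so Theorem 3.3 is sharp up to a constant. In (b), rejection sampling from a Gaussian reaches error $2^{-N}$ with $N$ calls.

### 3.4 Construction of the Flow and the Ladder

In each proposition, "polynomial" refers to $s$, $1/\varepsilon$, and the sizes and parameters of the given objects. The proofs are in Appendix A.

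**From references to flows.** The flow stores a trajectory as the address of a small cube. The position inside that cube serves as a reservoir of randomness. The forward policy draws bits from the reservoir, and the backward policy returns them.

**Proposition 3.5.** *A lifted reference with $\mathcal L_{\rm TB}<\infty$ yields a flow of polynomial size with $\mathcal L_{\rm RWTB}\le\mathcal L_{\rm TB}+\varepsilon$.*

Before applying this, we reduce the loss by drawing many trajectories and selecting one by weight.

**Proposition 3.6.** *(a) A lifted reference and an integer $N$ yield a lifted reference of polynomial size with $\mathcal L_{\rm TB}\le(e^{D_2}-1)/N$.*

*(b) A lifted reference with $Q(w>W)\le\varepsilon$ yields one of polynomial size with $\mathcal L_{\rm TB}\le7\varepsilon\log^2K$, where $K=\max(2W,2^{s+1})$.*

**From tempering to references.** The backward policy runs a single replica until it reaches the hot level.

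**Proposition 3.7.** *A ladder with $T(\varepsilon)\le T$ yields a lifted reference with $Q(w>W)\le2\varepsilon$. Its size and $W$ are polynomial.*

**From flows to tempering.** We first turn the flow into a pair of policies. The ladder then switches the forward policy on, and the backward policy off, one digit at a time.

**Proposition 3.8.** *A flow with $\mathrm{TV}(q,\pi)\le\varepsilon$ yields a lifted reference of polynomial size with $\mathrm{TV}(P_F,Q)\le4\varepsilon$.*

**Proposition 3.9.** *A lifted reference with $\mathrm{TV}(P_F,Q)\le\varepsilon$ yields a ladder of polynomial size on which plain PT has polynomial $T(3\varepsilon)$.*

*Proof of Theorem 3.1.* Equation (1) gives $1\Rightarrow2$. Propositions 3.8 and 3.9 give $2\Rightarrow6$, and $6\Rightarrow5$ is immediate. Proposition 3.7 gives $5\Rightarrow4$. For $4\Rightarrow3$, apply Proposition 3.6(b) at accuracy $\varepsilon'$. Since $\log K=O(s+\log(1/\varepsilon'))$, an inverse polynomial $\varepsilon'$ suffices. Proposition 3.5 gives $3\Rightarrow1$. ∎

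## 4 Limitations and Future Work

The results concern existence. They do not show that gradient descent finds the flow, or how to find a good ladder. The constructed flows stretch space exponentially and need polynomially many digits of precision.

The ladder in the converse uses general intermediate energies, as one expects from the failure of temperature ladders on simple mixtures [27]. For that ladder we bound the equilibrium transit time and make no claim about worst-case mixing. Theorem 3.4 concerns black-box energies. It would be interesting to characterize the flows that work at low precision.

## 5 Conclusion

A small RWTB loss is attainable at polynomial size exactly when some efficient tempering ladder connects the target to the prior. Designing a generator, a reference and a ladder are the same task up to polynomial factors. Given a reference, the loss left by $N$ energy evaluations is of order $e^{D_2}/N$ in the worst case.

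## A Theoretical Details and Proofs

A lifted reference is in *normal form* if $R$ only permutes bit positions. This can always be arranged by passing to strings $(y,c,u)$. The forward policy draws $y$ and writes $R(y)$ deterministically. The backward policy draws $u$ and writes $R^{-1}(c,u)$. The laws of $w$ under $P_F$ and $Q$ do not change.

### A.1 Proof of Proposition 3.5

Distances here are in $\ell_\infty$, boxes are axis-parallel, and affine maps between boxes act coordinatewise and increasingly. Let $\mathrm{clip}(v,r)=\max(-r,\min(v,r))$, applied coordinatewise.

**Lemma A.1 (Moving boxes).** *Let $(A_i)$ and $(A_i')$ be lists of at most four boxes in $\mathcal X$. Suppose each pair $i\ne j$ is separated along some axis, with the same axis and order in both lists. Suppose these gaps, all side lengths and all distances to $\partial\mathcal X$ are at least $\eta$ in the first list and at least $1/25$ in the second, where $\eta\le1/50$. Then a flow with $O(\log(1/\eta))$ layers of size $O(d)$ maps each $A_i$ affinely onto $A_i'$. Another such flow does the reverse.*

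*Proof.* Interpolate the corners linearly. At time $t$, all the listed lengths are at least $g(t)=(1-t)\eta+t/25$. Divide $[0,1]$ into intervals whose length is at most $g/8$, where $g$ is evaluated at the left endpoint. Since $g$ then grows geometrically, $O(\log(1/\eta))$ intervals suffice.

To cross one interval in either direction, the current box $C_i$ needs an affine displacement $a_i$. This displacement is at most $g/8$ on $C_i$ and has slopes at most $1/8$. Put

$$v(x)=\sum_i\mathrm{clip}\Big(a_i(x),\ \big(g/8-\mathrm{dist}(x,C_i)/4\big)_+\Big).$$

The $i$th term is $\frac14$-Lipschitz, equals $a_i$ on $C_i$, and vanishes at distance at least $g/2$ from $C_i$. The terms are therefore nonzero on disjoint subsets of $\mathcal X$, and $v$ defines the required layer. ∎

For a bit $b$, let $\phi_b(\xi)=(\xi+(1+2b)\mathbf 1)/5$. For a string $a$ of length $j$, let $\phi_a=\phi_{a_1}\circ\dots\circ\phi_{a_j}$ and $\mathcal X_a=\phi_a(\mathcal X)$. Distinct strings of the same length give disjoint cubes.

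**Lemma A.2 (Addressing).** *Let $F_1,\dots,F_r$ be flows with at most $S$ layers, and let a circuit compute $\iota:\{0,1\}^j\to\{1,\dots,r\}$. The map equal to $\phi_aF_{\iota(a)}\phi_a^{-1}$ on each $\mathcal X_a$, and to the identity elsewhere, is a flow with $S$ layers and polynomial size.*

*Proof.* Pad with identity layers and treat one layer at a time, so that $F_k=\mathrm{id}+v_k$ with $\|v_k\|_\infty\le1$. Rescaling preserves Lipschitz constants, so only the network size is at issue. Set $\xi^0=x$ and

$$b_i=\min\big(1,(15\xi_1^{i-1}-7)_+\big),\qquad \xi^i=5\xi^{i-1}-(1+2b_i)\mathbf 1,$$

$$\lambda=\Big(1-15\sum_{i\le j}\mathrm{dist}\big(\xi_1^{i-1},[\tfrac15,\tfrac25]\cup[\tfrac35,\tfrac45]\big)\Big)_+.$$

Let $e_k(b)\in[0,1]$ evaluate a circuit for $\mathbf 1[\iota(b)=k]$ using $\min$, $\max$ and $1-(\cdot)$. The required displacement is

$$5^{-j}\sum_k\mathrm{clip}\big(v_k(\xi^j),\min(\lambda,e_k(b))\big).$$

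Indeed, on $\mathcal X_a$ we have $b=a$, $\lambda=1$ and $\xi^j=\phi_a^{-1}(x)$. Off these cubes, either some $b_i$ is fractional and $\lambda=0$, or $b$ is Boolean and $\xi^j=\phi_b^{-1}(x)\notin\mathcal X$. In both cases the sum vanishes. ∎

We use two elementary flows. Write $\mathcal X^\eta=[\eta,1-\eta]^d$ for small $\eta$.

**Cuts.** Split $\mathcal X$ along one axis into a lower box of volume $1-p$ and an upper box of volume $p$. Omit a box of volume zero. Let $\psi_0,\psi_1$ map $\mathcal X$ affinely onto these boxes, and suppose the nonzero volumes are at least $p_*$. Apply Lemma A.1 to the lists $(\psi_b\mathcal X^\eta)$ and $(\phi_b\mathcal X^\eta)$. It gives a flow with $O(\log(1/(p_*\eta)))$ layers such that

$$\psi_b(\xi)\longmapsto\phi_b(\xi)\qquad(\xi\in\mathcal X^\eta).$$

It also gives a *reverse cut* that undoes this.

**Swaps.** For bits $a,b$, the cube $\mathcal X_{ab}$ equals $I_{ab}^d$, where the four intervals $I_{ab}$ have lengths and gaps at least $1/25$. Move these cubes by

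$$I_{ab}^d\ \longrightarrow\ I_{ba}\times I_{ab}^{d-1}\ \longrightarrow\ I_{ba}^d.$$

The boxes are separated along axis 2 during the first move and along axis 1 during the second. This is where $d\ge2$ is used. By Lemmas A.1 and A.2, any two adjacent address bits can be exchanged with $O(1)$ layers.

**The flow.** Put the reference in normal form and fix a small $\delta>0$. Round the odds of every conditional probability in $(0,1)$ to a power of $1+\delta/(2n)$. Only polynomially many probabilities remain, and the nonzero ones are at least $p_*=2^{-\mathrm{poly}}$, independently of $\delta$. Marking the rounded quantities with tildes, we have $\tilde Q\le e^\delta Q$ and $|\log\tilde w-\log w|\le\delta$ on the support of $Q$. Use $\eta=\delta p_*^n$ in all cuts.

The flow has three stages.

1. For $j=1,\dots,n$, apply inside each $\mathcal X_a$ with $|a|=j-1$ the cut along axis 1 with $p=\tilde P_F(y_j=1\mid a)$.
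2. Permute the address from $y$ to $R(y)=(c,u)$ by swaps.
3. Consider the analogue of stage 1 that draws $(c,u)$. For a digit of $c$ it cuts that digit's axis with $p=\frac12$. For a bit of $u$ it cuts axis 1 according to $\tilde P_B$. Apply the corresponding reverse cuts in reverse order.

By Lemma A.2 the size is polynomial in $1/\delta$ and the size of the reference. The number of layers satisfies $S\le\mathrm{poly}\cdot\log(1/\delta)$, with a polynomial independent of $\delta$.

Fix $y$ with $Q(y)>0$. Then $P_F(y)>0$, because the loss is finite. Let $\Psi_y=\psi_{y_1}\circ\dots\circ\psi_{y_n}$, where each factor comes from the cut selected by the preceding bits. Define $\Psi'_y$ in the same way from the cuts of stage 3. The box $\Psi_y(\mathcal X)$ has volume $\tilde P_F(y)$. The box $\Psi'_y(\mathcal X)$ lies in cell $c$ and has volume $2^{-m}\tilde P_B(u\mid c)$, hence $\pi$-mass $\tilde Q(y)$. The latter boxes tile $\mathcal X$.

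Each $\psi$ maps $\mathcal X^t$ into $\mathcal X^{p_*t}$. For $\xi\in\mathcal X^\delta$, every cut is therefore applied where its formula holds. The three stages act by

$$\Psi_y(\xi)\longmapsto\phi_y(\xi)\longmapsto\phi_{R(y)}(\xi)\longmapsto\Psi'_y(\xi).$$

Comparing volumes gives

$$\frac{\pi}{q}=\frac{2^m\pi[c]\cdot2^{-m}\tilde P_B(u\mid c)}{\tilde P_F(y)}=\tilde w(y)\qquad\text{on }\Psi'_y(\mathcal X^\delta).$$

The remaining points have $\pi$-mass at most $2d\delta$. Each layer has Jacobian determinant between $2^{-d}$ and $2^d$, so $|\log(q/\pi)|\le dS+s$ almost everywhere. Hence

$$\mathcal L_{\rm RWTB}\le e^\delta\big(\sqrt{\mathcal L_{\rm TB}}+\delta\big)^2+2d\delta\,(dS+s)^2.$$

A finite $\mathcal L_{\rm TB}$ is polynomially bounded, since all nonzero probabilities are at least $2^{-\mathrm{poly}}$. An inverse polynomial $\delta$ completes the proof. ∎

### A.2 Proofs of Proposition 3.6 and Theorem 3.3

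**Part (a).** We may assume $Q\ll P_F$. The new forward policy draws $y_1,\dots,y_N$ independently from $P_F$. It then draws $J$ with probability proportional to $w(y_J)$, or uniformly if all weights vanish. The new bijection outputs the cell $c_J$ and the auxiliary string $(u_J,J,(y_i)_{i\ne J})$. The backward policy draws $u_J$ from $P_B$, draws $J$ uniformly, and draws the other $y_i$ from $P_F$. Unused binary codes get probability zero, here and below.

The new measures satisfy

$$Q'=\frac1NQ(y_J)\prod_{i\ne J}P_F(y_i)=\bar w\,P_F',\qquad \bar w=\frac1N\sum_iw(y_i).$$

From $|\log t|\le|t^{1/2}-t^{-1/2}|$ we get $t\log^2t\le(t-1)^2$. The new loss is therefore

$$\mathbb E_{P_F'}[\bar w\log^2\bar w]\le\mathrm{Var}(\bar w)=\frac{e^{D_2}-1}{N}.$$

**Part (b).** First add a fair flag bit to the forward policy. On flag 0, run $P_F$ and apply $R$. On flag 1, draw $c$ uniformly and $u$ from $P_B(\cdot\mid c)$. The backward policy draws $u$ and then sets the flag to $\mathbf 1[w>W]$.

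The new weight is at most $2W$ on flag 0 and at most $2^{s+1}$ on flag 1. Its flag 0 part has second moment at most $2W$, and its flag 1 part has mean at most $\varepsilon$. Apply the construction of part (a) with $N=\lceil W/\varepsilon^2\rceil$. Then $\bar w\le K$ and

$$\mathbb E|\bar w-1|\le\sqrt{2W/N}+2\varepsilon\le3.5\,\varepsilon.$$

Finally, $t\log^2t\le2|t-1|\log^2K$ on $[0,K]$. For $t\le2$ this follows from the inequality in part (a), and for $t\ge2$ it follows from $t\le2(t-1)$. ∎

**Theorem 3.3.** Combine part (a) with Proposition 3.5 at $\varepsilon=1/N$. If the reference does not consult $E$, the energy enters only the consecutive layers that draw $J$. These layers preserve each cube with address $(y_1,\dots,y_N)$ and are the identity elsewhere. On such a cube they depend only on $\gamma(c_1),\dots,\gamma(c_N)$. ∎

### A.3 Proofs of Proposition 3.7 and Corollary 3.2

**Lemma A.3.** *Let a finite Markov chain $P$ hold with probability at least $\frac12$ and be reversible for a measure $\mu$ of total mass $|\mu|$. Let $\mathcal E(f)=\frac12\sum\mu(z)P(z,z')(f(z)-f(z'))^2$. Suppose an initial law $\nu$ satisfies*

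$$\nu(f)\le\varepsilon+C\sqrt{\mathcal E(f)}\tag{2}$$

*for every $f$ with values in $[0,1]$ that vanishes on a set $H$. Then the chain started from $\nu$ avoids $H$ through step $M$ with probability at most $\varepsilon+C\sqrt{|\mu|/(2M)}$.*

*Proof.* The restriction $K$ of $P$ to $H^c$ is self-adjoint with spectrum in $[0,1]$. The survival probability is $f=K^M\mathbf 1$, extended by zero on $H$. It satisfies

$$\mathcal E(f)=\langle f,(I-K)f\rangle_\mu\le|\mu|\max_{0\le\lambda\le1}\lambda^{2M}(1-\lambda)\le\frac{|\mu|}{2M}.\qquad∎$$

**Reduction to one replica.** Define simulated tempering on states $z=(y,\ell)$ with $\mu(y,\ell)=\rho_\ell(y)$. It proposes $y'\sim k_\ell(\cdot\mid y)$ with probability $\frac12$, and each of $\ell\pm1$ with probability $\frac14$, staying put if that level does not exist. It accepts with half the Metropolis–Hastings probability.

Let $K_\ell$ be the local kernel of PT, and write $f_\ell=f(\cdot,\ell)$. The Dirichlet form of simulated tempering is $\mathcal E=\mathcal D/8$, where

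$$\mathcal D(f)=\sum_{\ell,y,y'}\rho_\ell(y)K_\ell(y,y')\big(f_\ell(y)-f_\ell(y')\big)^2+\sum_{\ell\ge1,\,y}\min(\rho_{\ell-1},\rho_\ell)(y)\big(f_\ell(y)-f_{\ell-1}(y)\big)^2.$$

In stationary PT, an attempted swap carries the state $y$ from level $\ell$ to level $\ell-1$ with probability

$$\sum_{y'}\min\big(\rho_\ell(y)\rho_{\ell-1}(y'),\ \rho_{\ell-1}(y)\rho_\ell(y')\big)\le\min(\rho_{\ell-1},\rho_\ell)(y).$$

The same bound holds in the other direction. Hence, in any PT step,

$$\mathbb E\sum_{\text{replicas}}(\text{change in }f)^2\le2\mathcal D(f).\tag{3}$$

Let $H$ be level $0$, and let $\nu$ be $\rho_L$ placed at level $L$. Telescoping $f$ along the replica that starts at level $L$ gives $\nu(f)\le\varepsilon+T\sqrt{2\mathcal D(f)}$. This is (2) with $C=4T$. By Lemma A.3, for a polynomial $M$, simulated tempering started from $\nu$ reaches $H$ within $M$ steps with probability at least $1-2\varepsilon$.

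**The reference.** An *action* $a=(z',b)$ records a proposal and an acceptance bit. Its law $\kappa(a\mid z)$ is a policy, because the prefix probabilities of a mixture of policies are computable. Define an involution $(z,a)\mapsto(z^+,a^+)$ that exchanges $z$ and $z'$ if $b=1$ and does nothing otherwise. Then $z^+$ is the next state, and detailed balance reads

$$\mu(z)\kappa(a\mid z)=\mu(z^+)\kappa(a^+\mid z^+).\tag{4}$$

The forward policy draws $t$ uniformly from $\{0,\dots,M\}$ and $z_0$ uniformly from $H$. It draws the actions $a_1,\dots,a_t$ of the chain and pads with zeros to $M$ actions. The map $R$ applies the $t$ involutions in turn and outputs

$$(z_t,\ a_t^+,\dots,a_1^+,\ \text{padding},\ t).$$

For each $t$ this is a bijection with an efficient inverse. The cell $c$ consists of the first $m$ digits of $z_t$.

The backward policy completes $c$ by uniform digits and the level $L$. It runs the chain until it reaches $H$ or has made $M$ steps. It then pads with zeros and writes the number of steps. On every backward trajectory that reaches $H$, equation (4) gives

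$$Q=\mu(z_t)\prod_{i\le t}\kappa(a_i^+\mid z_i)=\mu(z_0)\prod_{i\le t}\kappa(a_i\mid z_{i-1})=(M+1)P_F.$$

Hence $Q(w>M+1)\le2\varepsilon$, which proves Proposition 3.7. ∎

**Corollary 3.2.** Let $F(Y)=\sum_\ell f_\ell(Y_\ell)$ on PT configurations. The $\tau$-step kernel minus the equilibrium projection has norm at most $\frac18$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation, its $L^2$ norm is at most $\frac12$. In stationarity, (3) and Minkowski's inequality then give

$$\sum_\ell\mathrm{Var}_{\rho_\ell}f_\ell=\mathrm{Var}\,F\le\mathbb E\big(F(Y^{(\tau)})-F(Y^{(0)})\big)^2\le4\tau^2\mathcal D(f).$$

The triangle inequality in $L^2(\min(\rho_{\ell-1},\rho_\ell))$ yields

$$\sqrt\omega\,\big|\rho_\ell(f_\ell)-\rho_{\ell-1}(f_{\ell-1})\big|\le(4\tau+1)\sqrt{\mathcal D(f)}.$$

Summing over $\ell$ proves (2) with $\varepsilon=0$ and $C=L(4\tau+1)\sqrt{8/\omega}$. Build the reference as above, and apply Propositions 3.6(b) and 3.5. ∎

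### A.4 Proof of Proposition 3.8

The maps $G^{\pm1}$ are $2^{\mathrm{poly}}$-Lipschitz. Each ReLU activation pattern defines a polyhedron on which $G$ is affine, and the boundaries of these polyhedra lie in $2^{\mathrm{poly}}$ hyperplanes. The Euclidean $r$-neighborhood of a hyperplane meets $\mathcal X$ in volume at most $2r\sqrt d$. So for some $r=2^{-\mathrm{poly}}$, every $z$ outside a set of volume $\varepsilon$ is *regular*: the ball $B(z,r)$ lies in $\mathcal X$, and $G$ is affine on it.

Call a pair $(z,x)$ *good* if $z$ is regular and $|x-G(z)|\le\sigma\sqrt{d/\varepsilon}$. Choose $\sigma=2^{-\mathrm{poly}}$ so small that good pairs have $|G^{-1}(x)-z|\le r/2$. With $J=DG(G^{-1}x)$, put

$$f(z,x)=\mathcal N(x;G(z),\sigma^2I),\qquad b(z\mid x)=\mathcal N\big(z;G^{-1}(x),\sigma^2J^{-1}J^{-\top}\big).$$

By Markov's inequality, good pairs have $f$-mass at least $1-2\varepsilon$. On them, $x-G(z)=J(G^{-1}(x)-z)$ and $q(x)=1/|\det J|$, so $f=q\,b$. Therefore

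$$\int_{\rm good}\min(f,\pi b)\ge1-2\varepsilon-\mathrm{TV}(q,\pi)\ge1-3\varepsilon.\tag{5}$$

Now discretize on a dyadic grid of mesh $h$. The forward policy draws the cell of $z$ uniformly and then the cell of $x$. The backward policy completes $c$ uniformly to a cell of $x$ and then draws the cell of $z$. Each Gaussian is drawn one coordinate at a time from its one-dimensional conditionals, truncated to $[0,1]$, with earlier variables replaced by their cell centers. Each digit probability is then a ratio of Gaussian masses of two nested intervals.

Near a good pair, $J$ is constant, the conditional means are $2^{\mathrm{poly}}$-Lipschitz, and the conditional variances lie in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. The standardized residuals are at most $\sqrt{d/\varepsilon}+1$. These bounds do not depend on $h$. Using cell centers thus changes each density by a factor $1\pm2^{\mathrm{poly}}h$, and truncation only increases it. Fix a sufficiently small $h=2^{-\mathrm{poly}}$.

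Every interval used along such a pair has Gaussian mass at least $2^{-\mathrm{poly}}$, so polynomially many digits of precision suffice. Polynomial circuits supply them. They evaluate $G$ with rounded weights, invert each layer by contraction iteration, obtain $J$ by finite differences, and compute the Gaussian integrals. Elsewhere they may output any valid probabilities.

Every cell that meets the good set then receives, under $P_F$ and $Q$, at least $1-\varepsilon$ times its mass under $f$ and $\pi b$ respectively. By (5), $\sum\min(P_F,Q)\ge1-4\varepsilon$. ∎

### A.5 Proof of Proposition 3.9

**The ladder.** Put the reference in normal form. Identify $y$ with $(c,u)$, and read $u$ as further digits of a point of $\mathcal X$. Mix each conditional probability with a fair coin, giving the coin a rational weight between $\varepsilon/(2n)$ and $\varepsilon/n$. Now $\mathrm{TV}(P_F,Q)\le2\varepsilon$, and both measures are positive.

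Define *anchor* distributions as follows. For $0\le j\le n$, the anchor $\nu_j$ draws the first $j$ bits in forward order from $P_F$ and the rest uniformly. For $0\le i\le n-m$, the anchor $\nu_{n+1+i}$ is $Q$ with the last $i$ bits of $u$ replaced by uniform bits. The anchors run

$$\pi_0=\nu_0,\ \dots,\ \nu_n=P_F,\ \ \nu_{n+1}=Q,\ \dots,\ \nu_{2n+1-m}=\pi.$$

All their probabilities are at least $2^{-K}$ for a polynomial $K$. Apart from the pair $(P_F,Q)$, consecutive anchors have the same joint marginal on all bits but one. We call that bit *active*.

Between consecutive anchors $\nu,\nu'$, insert the mixtures $(\nu+o\nu')/(1+o)$ with odds $o=(1+h)^i$, $|i|\le I$. Here $I$ is the least integer with $(1+h)^{-I}\le h2^{-K}$. Adjacent levels then differ pointwise by a factor at most $1+h$, and

$$L=O\big(n(K+\log(1/h))/h\big).$$

Choose a rational inverse polynomial $h$ with $Lh^2\le1$. The ladder has polynomial size, and adjacent levels have $\chi^2$-divergence at most $h^2$ in both directions.

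**The transit time.** Record the level of the tagged replica along with the PT configuration. This chain is lazy and reversible for $\mu=(\bigotimes_\ell\rho_\ell)\otimes\text{counting measure}$, which has mass $L+1$. Let $H$ be the set of states with the tag at level $0$, and let $\nu$ be equilibrium with the tag at level $L$. We prove (2) using an auxiliary random path.

Start from $\nu$. For $\ell=L,\dots,1$, force the swap of levels $\ell$ and $\ell-1$. Then resample the active bit of the tagged replica from its conditional law under $\rho_{\ell-1}$. Between $Q$ and $P_F$, omit the resampling. Just before leaving the anchor $Q$, kill the path with probability $(1-P_F/Q)_+$, evaluated at the tagged state. The total probability of killing is at most $2\varepsilon$.

Before the tagged replica leaves level $\ell$, its sub-probability law on survival is at most $\rho_\ell$. Resampling preserves this bound because the other bits have the same marginal at both levels. Between $Q$ and $P_F$ the law is $\min(P_F,Q)$, which lies below every mixture of the two.

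The other replicas are independent of the tagged replica and of each other. Each has moved by at most one level. Before every move, the surviving law therefore has a density $g$ with respect to $\mu$ that satisfies

$$\|g\|_{L^2(\mu)}^2\le(1+h^2)^{L+1}\le e^2.$$

Off the diagonal, the kernel of each auxiliary move is at most $A=16n(L+1)$ times the kernel of plain PT. Indeed, swaps are accepted with probability at least $(1+h)^{-2}\ge\frac14$, and a resampling flips a bit with at most the Metropolis acceptance probability. By Cauchy–Schwarz, each move changes $f$ by at most $e\sqrt{2A\,\mathcal E(f)}$ in expected absolute value.

There are at most $2L$ moves, and a surviving path ends in $H$. Thus

$$\nu(f)\le2\varepsilon+2eL\sqrt{2A\,\mathcal E(f)}.$$

Lemma A.3 shows that $T(3\varepsilon)$ is polynomial. ∎

### A.6 Proof of Theorem 3.4

**The targets.** Let $\mu$ be uniform on $\mathcal X$ in (a) and standard Gaussian in (b). Divide the space into the $M=2^d$ orthants about its center, and let $o(x)$ be the orthant of $x$. For $\zeta\in\{0,1\}^M$, set

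$$\gamma(x)=1+\alpha W\zeta_{o(x)}\varphi(x),\qquad \pi=\gamma\mu/Z_\zeta.$$

In (a), take $\alpha=1$ and $\varphi=1$.

In (b), take $W=2$ and $\varphi(x)=\prod_i\chi(2d|x_i|)$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Both $|\nabla\varphi|^2$ and $\|\nabla^2\varphi\|$ are $O(d^3)$. Taking $\alpha$ to be a small constant times $d^{-3}$ gives the stated properties of $E=|x|^2/2-\log\gamma$.

In both cases $\varphi$ has the same mean $\bar\varphi\ge\frac12$ on every orthant, and one energy call is determined by one entry of $\zeta$. Draw the entries independently from $\mathrm{Bernoulli}(1/W)$. Take densities relative to $\mu$, and put

$$Z_0=1+\alpha\bar\varphi,\qquad h=\min\big(Z_0q_\theta^E/\gamma-1,\ 1\big)\in[-1,1].$$

A *trial* draws $x\sim\mu$, reads $\zeta_{o(x)}$, and computes $h(x)$. It reads at most $N+1$ entries.

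**One trial.** Fix $\theta$, and condition on the values of at most $M/(4N)$ entries. Let $\mathbb E_0$ be the resulting expectation. Let $\mathbb E_1$ be the expectation when the free entries instead have mean $(1+\Delta)/W$, where $\Delta=\sqrt{W/N}\le1$. Since $q_\theta^E$ is normalized for every $\zeta$,

$$\mathbb E_1[\gamma h]\le Z_0-\mathbb E_1Z_\zeta\le-\alpha\bar\varphi\Big(\Delta-\frac1{2N}\Big)\le-\frac{\alpha\Delta}{4}.$$

Let $\Lambda$ be the likelihood ratio of the entries read. Its factor for $\zeta_{o(x)}$ is at most $2$. Every later factor has conditional second moment at most $1+\Delta^2/(W-1)\le1+2/N$. Since $\mathbb E_0\gamma\le3$, we get $\mathbb E_0[\gamma\Lambda^2]\le12e^2$. By Cauchy–Schwarz,

$$\mathbb E_0[\gamma h^2]\ge\frac{(\mathbb E_1[\gamma h])^2}{\mathbb E_0[\gamma\Lambda^2]}\ge2W\kappa,\qquad\kappa=\frac{\alpha^2}{3000N}.\tag{6}$$

**All parameters at once.** Run $k=\lceil2(B+2)/\kappa\rceil$ trials with independent points and the same $\zeta$. Together they read $O(2^{d/2})\le M/(4N)$ entries. Given the earlier trials, the unread entries remain independent with their original law. So (6) applies to every trial.

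Let $Y_i\in[0,1]$ be the value of $\gamma h^2/(2W)$ in trial $i$, and let $\ell_\theta(\zeta)=\mathbb E[Y_1\mid\zeta]$. Then

$$\mathbb E\big[(1-\ell_\theta(\zeta))^k\big]=\mathbb E\prod_{i\le k}(1-Y_i)\le(1-\kappa)^k.$$

Markov's inequality gives $\Pr(\ell_\theta\le\kappa/2)\le e^{-k\kappa/2}\le e^{-B-2}$. By a union bound, with probability at least $1-e^{-2}$ we have $\ell_\theta>\kappa/2$ for all $2^B$ parameter values.

Chebyshev's inequality gives $|Z_\zeta-Z_0|\le2\sqrt{W/M}$ with probability at least $\frac34$. Fix $\zeta$ with both properties. Then $1\le Z_\zeta\le3$, and $\mathbb E_\pi h^2\ge W\kappa/3$ for every $\theta$.

**Conclusion.** Let $g=\min(|q_\theta^E/\pi-1|,1)$. We have $|h|\le g+2|Z_0/Z_\zeta-1|$. For large $d$, it follows that

$$\mathbb E_\pi g^2\ge\frac{W\kappa}{6}-\frac{16W}{M}\ge\frac{\alpha^2W}{21000\,N}.$$

Part (a) follows from $g\le\frac32|\log(q_\theta^E/\pi)|$. Part (b) follows from $\mathbb E_\pi g^2\le2\,\mathrm{TV}(q_\theta^E,\pi)$. ∎
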